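# Tolerating a Hijacked Rotor on a Symmetric Quadrotor: Global Position Tracking and the Sharp Weight Limit at Low Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a quadrotor with a faulty rotor that cannot be switched off. Its thrust is an arbitrary signal in the full range $[0,\bar T]$, possibly chosen by an adversary who knows the control law. The other three rotors have the same range. The model is a rigid body with axisymmetric inertia, axisymmetric quadratic rotational drag, instantaneous thrust response and exact state measurement. Two controllers are constructed, each valid for every initial state and every such signal. If $mg<2\bar T$, the first ultimately keeps the vehicle within a fixed distance of a hover point, for any positive drag. If $mg<3\bar T$, the yaw inertia is the largest and the drag coefficient $\varepsilon>0$ is small enough, the second tracks references of small acceleration with ultimate error $O(\varepsilon)$. It uses a coning motion which repeatedly carries a healthy rotor through the poses just occupied by the faulty one. The constant $3$ is sharp, even for a rotor that merely stops. Two hijacked rotors cannot be tolerated at any weight.

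## I. Introduction

A quadrotor can continue to fly after one rotor stops, provided that it gives up its heading and spins. Not every fault stops the rotor, however. A damaged speed controller may run it at full power or intermittently, and an attacker may command it deliberately. We call a rotor *hijacked* if nothing is known in advance about its thrust except that it lies in $[0,\bar T]$.

Such a rotor cannot be treated as a disturbance to be cancelled. If it produces thrust $d$, level hover requires thrust $d$ from the opposite rotor and $mg/2-d$ from each of the other two. These values are admissible for all $d\in[0,\bar T]$ only when $mg=2\bar T$ exactly. At every other weight, a constant signal already rules out level hover.

The question studied here is whether the vehicle can hold its position nonetheless. For the symmetric model of Section II, the main results are the following.

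- If $mg<2\bar T$, then for any positive drag the distance to a hover point can be made ultimately bounded, uniformly over initial states and attacks (Theorem 4).
- If $mg<3\bar T$, the yaw inertia is the largest and the drag coefficient $\varepsilon>0$ is small enough, references of small acceleration can be tracked from every initial state with ultimate error $O(\varepsilon)$ (Theorem 8).
- Bounded flight cannot be guaranteed if $mg\ge3\bar T$, or if two rotors are hijacked (Theorem 9).

Thus, in the limit of low drag, a hijacked rotor costs no more lifting capacity than a stopped one.

### A. Related work

Simha, Vadgama and Raha [1] design an almost global geometric tracking law on the assumption that the faulty rotor has been disabled. Their analysis allows negative thrust. With positive thrust, their simulations succeed when the initial spin is high and can fail when it is low.

Mueller and D'Andrea [2], [3] locally stabilize spinning hover solutions with up to three stopped rotors. Feedback linearization is used in [4], [5]. Thrust limits are handled by optimization in [6], [7], with numerical and experimental validation. The passive design in [8] treats an unknown loss of rotor effectiveness.

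The closest work is that of Mahmood, Ali and Akhtar [9], who obtain path invariance under a bounded attack on one rotor; see also [10]. By the calculation above, exact invariance of a hover point cannot extend to full-range attacks when $mg\neq2\bar T$. Bouvier and Ornik [11] study loss of control authority in linear systems, building on instantaneous cancellation by the remaining actuators. Such cancellation is unavailable here, since the four rotor wrenches are linearly independent. We know of no earlier guarantee for a quadrotor whose attacked rotor has the same thrust range as the healthy ones.

### B. Proposed control design

The first controller points the thrust axis by short pulses, holds it while two opposite rotors push, and closes a saturated position loop in the spirit of [12].

The second controller makes the vehicle cone rapidly about the vertical. The cone angle is chosen so that, after a time $\Delta$, the body has the same attitude except for a half turn about its thrust axis. The opposite rotor then retraces the poses of the hijacked one, and it *replays the complement* $\bar T-d(t-\Delta)$. The two contributions add up to an impulse which, to leading order, does not depend on $d$. The pair therefore acts as two rotors fixed at half thrust, and the other pair flies the vehicle.

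Cancellation after half a period goes back to Posicast control [13]. Thrust modulation within a revolution is familiar from single-rotor vehicles [14]. Our spin-up stage uses the extremal aiming rule of Krasovskii and Subbotin [15].

Section II states the model, Section III constructs the controllers, and Section IV proves the impossibility results.

## II. Problem Formulation

### A. Quadrotor Dynamics

Choose units in which $\bar T=m=1$, and write $W$ for the weight, that is, $mg/\bar T$ in the original units. Let $x$ be the position, $R\in SO(3)$ the attitude, $\Omega$ the body angular velocity and $q=Re_3$ the thrust axis. With $\hat ab=a\times b$, the dynamics are

$$
\ddot x=fq-We_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=J\Omega\times\Omega-\tau_d+M. \tag{1}
$$

Here $\tau_d=\varepsilon|\Omega|K\Omega$ with $\varepsilon>0$. The matrices $J=\mathrm{diag}(J_1,J_1,J_3)$ and $K=\mathrm{diag}(K_1,K_1,K_3)$ are positive definite. The thrusts $T_i\in[0,1]$ give $f=\sum T_i$ and $M=\sum T_ib_i$, where

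$$
b_1=(\ell,0,\kappa),\quad b_2=(0,\ell,-\kappa),\quad b_3=(-\ell,0,\kappa),\quad b_4=(0,-\ell,-\kappa)
$$

and $\ell,\kappa>0$. Note that $\sum b_i=0$. This is the symmetric fixed-pitch version of the model in [1], with body axes along the arms and without the gyroscopic moment of the rotors.

Throughout, $C$ and $c$ denote positive constants that do not depend on the attack. The energy inequality

$$
\tfrac{d}{dt}\tfrac12\,\Omega\cdot J\Omega\le C|\Omega|-c\varepsilon|\Omega|^3 \tag{2}
$$

shows that $\Omega$ and $\dot\Omega$ are bounded along every motion, and that $\limsup|\Omega|\le C\varepsilon^{-1/2}$.

### B. Attacks and Controllers

An *attack* is any measurable signal $T_4=d(t)\in[0,1]$.

**Definition.** A *controller* acts at a sequence of decision times tending to infinity. At each one, it uses the past motion and the reference to choose the next decision time and the profiles $T_1,T_2,T_3\in[0,1]$ until then.

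The past of $d$ is available to the controller, since $f=q\cdot(\ddot x+We_3)$. Its present and future are not. Our guarantees hold for all attacks, including those designed with knowledge of the controller.

The reference $x_d$ is known and has Lipschitz velocity. To absorb large initial errors, we use an *approach trajectory with margin $a>0$*. This is a curve $x_r$ which starts with the vehicle's position and velocity, satisfies $|\ddot x_r-\ddot x_d|\le a$, and equals $x_d$ after a finite time. It is obtained by taking $x_r-x_d$ to be a cubic polynomial on a long enough interval. We write $e_x=x-x_r$.

## III. Geometric Control Design

### A. Reduced Attitude Controller on $SO(3)$

A healthy rotor *copies with step $h$* if it produces zero thrust for a time $h$, and $d(t-h)$ afterwards. The vehicle *coasts* if all three healthy rotors copy.

**Lemma 1.** *(a) On a bounded time interval and for bounded initial $\Omega$, the pair $(R,\Omega)$ of a coasting vehicle stays within $O(h)$ of the solution with $M=0$. The estimate is uniform in $d$ and in bounded $\varepsilon$.*

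*(b) For every $\omega_0>0$ there are $h$ and $\tau$ such that coasting for time $\tau$ gives $|\Omega|\le\omega_0$, for every initial state and attack.*

*Proof.* Since $\sum b_i=0$, we have $M=(d(t)-d(t-h))b_4$, where $d(t-h)$ is read as zero for $t<h$. Hence $\Pi=J\Omega-\int_0^tM$ differs from $J\Omega$ by at most $h|b_4|$, and

$$
\dot\Pi=J\Omega\times\Omega-\tau_d .
$$

On bounded sets, $(R,\Pi)$ therefore solves the torque-free equations up to an error $O(h)$. Gronwall's inequality gives (a).

For (b), let $\mathcal V=\frac12\Pi\cdot J^{-1}\Pi$. Then $\dot{\mathcal V}\le-c\varepsilon|\Omega|^3+Ch|\Omega|^2$. Given $\mathcal V_0>0$, for small $h$ this yields $\dot{\mathcal V}\le-c\varepsilon\mathcal V^{3/2}$ whenever $\mathcal V\ge\mathcal V_0$. So $\mathcal V\le \mathcal V_0$ after a time independent of the initial state. Take $\mathcal V_0$ and $h$ small. ∎

**Lemma 2.** *For every $\delta>0$ there is $\tau_p$ with the following property. For every unit vector $q_d$, a controller achieves $|q-q_d|\le\delta$ and $|\Omega|\le\delta$ within time $\tau_p$, for every initial state and attack.*

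*Proof.* We use four pulses. The table gives their mean torques $\bar M$ as $h\to0$, in terms of the mean $\bar d$ of the attack during the pulse.

| $(T_1,T_2,T_3)$ | $\bar M$ |
|---|---|
| $(1,\text{copy},0)$ | $(\ell,\ 0,\ \kappa(1-2\bar d))$ |
| $(0,\text{copy},1)$ | $(-\ell,\ 0,\ \kappa(1-2\bar d))$ |
| $(0,1,0)$ | $(0,\ \ell(1-\bar d),\ -\kappa(1+\bar d))$ |
| $(1,0,1)$ | $(0,\ -\ell\bar d,\ \kappa(2-\bar d))$ |

Let $\Gamma(\bar M,s)$ be the attitude at time $s\in[0,1]$ of the solution with $M=0$, $R(0)=I$ and $J\Omega(0)=\bar M$.

*An auxiliary game.* Let $\gamma=R^Tq_d$. In one move we select a pulse, the attacker selects $\bar d$, and we select $s$. Then $\gamma$ is replaced by $\Gamma^T\gamma$. Define

$$
v_0(\gamma)=\gamma_3,\qquad v_{k+1}(\gamma)=\max_{\rm pulse}\ \min_{\bar d\in[0,1]}\ \max_{s\in[0,1]}\ v_k(\Gamma^T\gamma).
$$

These functions are 1-Lipschitz, the extrema are attained, and $v_{k+1}\ge v_k$. At $s=0$,

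$$
J_1\,d\gamma_3/ds=\gamma_1\bar M_2-\gamma_2\bar M_1 .
$$

We claim that $v_2(\gamma)>\gamma_3$ whenever $\gamma\ne e_3$.

- If $\gamma_2\ne0$, one of the first two pulses makes the derivative positive, so $v_1>\gamma_3$.
- If $\gamma=-e_3$, either of these pulses moves $\gamma$, so again $v_1>\gamma_3$.
- If $\gamma_2=0$ and $\gamma_1\ne0$, one of the last two pulses gives $\gamma_1\bar M_2\ge0$ for all $\bar d$. When the inequality is strict, $\gamma_3$ increases. Otherwise $\bar M$ is a nonzero multiple of $e_3$. A small pure yaw then preserves $\gamma_3$ and makes $\gamma_2\neq0$, and the second move increases $\gamma_3$.

By compactness, $v_2\ge\gamma_3+2c_\delta$ on the set $|\gamma-e_3|\ge\delta$, for some $c_\delta>0$. If each move is executed with error at most $c_\delta/2$, every pair of moves still gains $c_\delta$. Hence a bounded number $k_*$ of moves suffices.

*Executing a move.* Suppose that $|\Omega|\le\tau^2$, and apply the pulse for time $\tau$ with $h\le\tau^2$. The attitude changes by $O(\tau^2)$, we obtain $J\Omega=\tau\bar M+O(\tau^2)$, and $\bar d$ becomes known.

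Now coast for time $s/\tau$. The torque-free equation for $\Omega$ is homogeneous of degree two. By Lemma 1(a), for small enough $h$ the attitude increment is therefore $\Gamma(\bar M,s)+O(\tau)$, and at the end $|\Omega|\le C\tau$.

Choose the last pulse length $\tau_{k_*}$ small, and the earlier ones so that $C\tau_{k-1}\le\tau_k^2$. Lemma 1(b) provides the initial condition $|\Omega|\le\tau_1^2$. The total time is bounded. ∎

To hold the axis while producing thrust, fix $\eta\in(0,\frac14]$. Use the following law, sampled and held with step $h$:

$$
T_{1,3}=1-\eta\mp\eta\,\mathrm{sgn}\,\Omega_1,\qquad
T_2=\begin{cases}1,&\Omega_2<0,\\0,&\Omega_2\ge0.\end{cases} \tag{3}
$$

**Lemma 3.** *Under (3), $f\ge2-2\eta$. If $|\Omega(0)|\le\delta\le1$ and $h$ is small, then*

$$
|q(t)-q(0)|\le C(\delta+t\sqrt h),
$$

*where $C$ does not depend on $\delta$, $h$, $t$ or the attack.*

*Proof.* The thrust bound is immediate. By (2), $\Omega$ and $\dot\Omega$ are uniformly bounded. For $i=1,2$, the product of $M_i$ with the last sample of $\Omega_i$ is nonpositive, whatever $d$ is. Hence $\Omega_iM_i\le Ch$. With $w=\Omega_1^2+\Omega_2^2$, equation (1) gives

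$$
\dot w\le-c|\Omega|w+Ch,\qquad \tfrac{d}{dt}\Omega_i^2\le C|\Omega|w+Ch . \tag{4}
$$

Consider an interval $[t,t+1]$ and a small constant $c_1$. If $\int|\Omega|\ge c_1$ on it, then $w(t+1)\le e^{-cc_1}w(t)+Ch$.

Otherwise $|\Omega|\le C\sqrt{c_1}$ throughout the interval, because $\Omega$ is Lipschitz. Equation (1) then gives $|\int M|\le C\sqrt{c_1}$. On the other hand, except on an initial piece of length at most $h$:

- if $\Omega_1$ has no zero, $M_1$ is constant and equal to $\pm2\eta\ell$;
- if $\Omega_2>0$ throughout, $M_3\ge\kappa(1-2\eta)$;
- if $\Omega_2<0$ throughout, $M_2/\ell-M_3/\kappa=2\eta$.

For small $c_1$ and $h$, all three cases are impossible. So each of $\Omega_1,\Omega_2$ vanishes somewhere in the interval. Integrating the second inequality in (4) from these zeros gives

$$
w(t+1)\le Cc_1w(t)+Ch\le\tfrac12w(t)+Ch .
$$

In both alternatives $w$ contracts by a fixed factor, up to $Ch$. Thus $|\dot q|=\sqrt w\le C(\delta e^{-ct}+\sqrt h)$, and the claim follows by integration. ∎

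### B. Position Controller on $SE(3)$ for Arbitrary Drag

**Theorem 4.** *Let $\varepsilon>0$ and $0\le W'<2$. There is $\rho$ with the following property. For every reference satisfying $|\ddot x_d+We_3|\le W'$, there is a controller such that, for every initial state and attack, $|x-x_d|\le\rho$ for all sufficiently large $t$. In particular, this holds for a constant reference if $W<2$.*

*Proof.* Put $\eta=(2-W')/8$, and take an approach trajectory with margin $\eta$. Choose $\delta$ so that $(1+C)\delta\le\eta/4$, with $C$ from Lemma 3, and let $\tau_p$ be given by Lemma 2. Choose $\tau$ so that

$$
3\eta(\tau-\tau_p)-6\tau_p\ge2\eta\tau .
$$

Then choose the step in (3) so that $C\tau\sqrt h\le\eta/4$. Set $\nu_*=9\tau/\eta+12\tau$ and $\rho=12\nu_*^2/\eta$, and define

$$
\varphi(e)=\frac{e}{\sqrt{\rho^2+|e|^2}},\qquad \nu=\dot e_x+2\nu_*\varphi(e_x).
$$

The controller works in cycles of length $\tau$. At the start of a cycle it sets $q_d=-\nu/|\nu|$, or any unit vector if $\nu=0$. It points the axis by Lemma 2, and then applies (3). During this second part, $|q-q_d|\le\eta/2$, and so $fq\cdot q_d\ge2-3\eta$.

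Suppose for the moment that

$$
|2\nu_*D\varphi(e_x)\dot e_x|\le\eta . \tag{5}
$$

Then $|\dot\nu-fq|\le W'+2\eta=2-6\eta$. Hence $|\dot\nu|\le6$ always, and $q_d\cdot\dot\nu\ge3\eta$ while (3) is applied. Over one cycle,

$$
|\nu(t+\tau)|^2\le|\nu(t)|^2-4\eta\tau|\nu(t)|+36\tau^2 .
$$

So $|\nu|$ does not increase over a cycle that starts with $|\nu|\ge9\tau/\eta$. Since $\nu(0)=0$, we get $|\nu|\le\nu_*$ and $|\dot e_x|\le3\nu_*$ for as long as (5) holds.

As $\|D\varphi\|\le1/\rho$, the left side of (5) is then at most $\eta/2$. By continuity, (5) holds forever. Finally, at $|e_x|=\rho$,

$$
e_x\cdot\dot e_x\le\rho\nu_*(1-\sqrt2)<0 .
$$

Thus $|e_x|\le\rho$ for all time, and eventually $x_r=x_d$. ∎

**Remark 1:** This controller relies only on rotors 1 and 3 for lift, and $\rho$ may be very large. The next design recovers the lift of a third rotor and makes the error small.

### C. Reaching a Coning Motion

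For the rest of Section III, assume $J_3>J_1$ and $\varepsilon\le1$. Put $\lambda=1-J_1/J_3\in(0,1)$. Let $L=RJ\Omega$ be the angular momentum and $A=J_3\Omega_3=L\cdot q$ its axial component. Equation (1) gives

$$
\dot L=R(M-\tau_d),\qquad \dot A=(M-\tau_d)\cdot e_3,\qquad
\dot R=\frac{1}{J_1}\big(\hat LR-\lambda AR\hat e_3\big). \tag{6}
$$

In *free motion*, meaning $M=\tau_d=0$, the pair $\zeta=(L,A)$ is constant and

$$
R(t)=e^{t\hat L/J_1}R(0)\,e^{-t\lambda A\hat e_3/J_1}. \tag{7}
$$

We steer $\zeta$ within the connected open set $\mathcal D=\{0<A<|L|\}\subset\mathbb R^4$. For $p=(p_L,p_A)$, we have $p\cdot\dot\zeta=u\cdot(M-\tau_d)$, where $u=R^Tp_L+p_Ae_3$. The value of $u\cdot M$ that can be guaranteed against every attack is

$$
\Phi(u)=\max_{T_1,T_2,T_3}\min_d\ u\cdot M=\sum_{i=1}^3(u\cdot b_i)_+-\Big(\sum_{i=1}^3u\cdot b_i\Big)_+\ \ge0 .
$$

Although $\Phi$ vanishes on a solid cone, free motion cannot keep $u$ there.

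**Lemma 5.** *If $\zeta\in\mathcal D$ and $p\ne0$, then $\Phi(u(t))>0$ at some time $t\geq 0$ of the free motion.*

*Proof.* If $\Phi(u)=0$, the numbers $u\cdot b_1,u\cdot b_2,u\cdot b_3$ are all nonnegative or all nonpositive. In either case,

$$
\ell|u_1|\le\kappa|u_3|,\qquad \kappa u_3^2\le\ell u_2u_3 . \tag{8}
$$

Suppose that (8) holds for all $t\ge0$. Put $\omega_p=|L|/J_1$ and $\omega_s=\lambda A/J_1$, so that $0<\omega_s<\omega_p$. By (7), $u_3$ is a trigonometric polynomial with frequencies in $\{0,\pm\omega_p\}$. The frequencies of $u_2$ lie in $\pm\omega_s+\{0,\pm\omega_p\}$.

These sets are disjoint, so $u_2u_3$ has mean zero. Then (8) gives $u_3\equiv0$ and $u_1\equiv0$. Since $|u-p_Ae_3|$ is constant, $u_2$ is constant. It has mean zero, so it vanishes too.

Thus $p_L=-p_Aq(t)$ for all $t$. But $q$ is not constant, because $0<A<|L|$. Hence $p=0$, a contradiction. ∎

**Lemma 6.** *Let $\zeta_*\in\mathcal D$ and $r>0$. For all sufficiently small $\varepsilon>0$, a controller achieves $|\zeta-\zeta_*|\le r$ in finite time, for every initial state and attack.*

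*Proof.* Fix a small $\tau_0$, and coast until $|\Omega|\le\tau_0^2$. Apply $(T_1,T_2,T_3)=(1,0,\frac12)$ for time $\tau_0$. Then

$$
J\Omega=\tau_0\big(\tfrac\ell2,\,-\ell\bar d,\,\kappa(\tfrac32-\bar d)\big)+O(\tau_0^2).
$$

The first and third components are positive and bounded away from zero. So $\zeta$ lies in a compact subset of $\mathcal D$ that does not depend on $\varepsilon$. Enlarge this subset to a compact connected set $\mathcal K_0\subset\mathcal D$ containing $\zeta_*$. Decrease $r$ so that the closed $2r$-neighborhood $\mathcal K$ of $\mathcal K_0$ lies in $\mathcal D$.

By Lemma 5 and compactness, there are $\tau_1,\phi_0>0$ with the following property. For every unit $p$ and every state with $\zeta\in\mathcal K$, the free motion has $\Phi(u)\ge3\phi_0$ at some time $t_*\le\tau_1$.

A *step in direction $p$* consists of coasting for this time $t_*$, and then applying the thrusts that attain $\Phi(u(t_*))$ for a time $\tau$. Coasting reproduces the free motion up to $O(h+\varepsilon)$, and $u$ changes by $O(\tau)$ during the pulse. Choosing first $\tau$, and then $h$ and $\varepsilon$, small enough, the increment $\zeta^+-\zeta$ of a step satisfies

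$$
p\cdot(\zeta^+-\zeta)\ge\phi_0\tau,\qquad |\zeta^+-\zeta|\le C\tau ,
$$

where $C$ is independent of $\tau$. We may assume $C^2\tau\le r\phi_0$.

Join $\zeta$ to $\zeta_*$ by a finite chain of points of $\mathcal K_0$, with spacing at most $r$. If the current target $z$ satisfies $r<|z-\zeta|\le2r$, take a step in direction $(z-\zeta)/|z-\zeta|$. It decreases $|z-\zeta|^2$ by at least $2r\phi_0\tau-C^2\tau^2\ge r\phi_0\tau$. When $|z-\zeta|\le r$, pass to the next target. Every step starts in $\mathcal K$, and the procedure ends after finitely many steps. ∎

### D. Replay Controller on $SE(3)$

**The cone angle.** Let $0<W<3$. For $\theta\in(0,\pi/2)$ put

$$
F=\frac{W}{\cos\theta},\qquad G=\kappa(F-2),\qquad \chi=\frac{K_1J_3}{K_3J_1}\tan\theta .
$$

Here $F$ and $G$ will be the nominal thrust and yaw torque. We require

$$
2<F<3,\qquad (2\chi+\tan\theta)\,G<\ell(3-F)/2 . \tag{9}
$$

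If $W\ge2$, this holds for all small $\theta$. If $W<2$, it holds for all $\theta$ slightly above $\arccos(W/2)$, where $G$ is small. By density, we can therefore fix $\theta$ satisfying (9) and

$$
\lambda\cos\theta=\frac{P}{2N},\qquad P\ \text{odd},\quad N\ \text{even}, \tag{10}
$$

with positive integers $P,N$. Define

$$
c_0=2\pi NJ_1\cos\theta,\qquad E=L-\frac{Ae_3}{\cos\theta},\qquad B(Q)=Q-\frac{e_3e_3^T}{\cos\theta}.
$$

The condition $E=0$ describes coning about the vertical at angle $\theta$. By (6), $\dot E=B(R)(M-\tau_d)$.

**The nominal motion.** At decision time $t_j$, put $A_j=A(t_j)$, $\Delta_j=c_0/A_j$ and $t_{j+1}=t_j+\Delta_j$. Write $t=t_j+s\Delta_j$, and let $\langle\cdot\rangle$ denote the mean over $s\in[0,1]$.

Let $Q_j(0)$ be a rotation nearest to $R(t_j)$ among those with $e_3\cdot Qe_3=\cos\theta$. Set

$$
Q_j(s)=e^{2\pi Ns\hat e_3}Q_j(0)\,e^{-\pi Ps\hat e_3}.
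$$

For the half turn $H=\mathrm{diag}(-1,-1,1)$, we have

$$
Q_j(1)=Q_j(0)H,\qquad Hb_2=b_4 . \tag{11}
$$

These two identities are the basis of the design.

Write $Q_j^Te_3=n\sin\theta+e_3\cos\theta$, where $n(s)=e^{\pi Ps\hat e_3}n(0)$ is a unit vector orthogonal to $e_3$. The nominal angular velocity is $A_j\omega$, with $\omega=n\tan\theta/J_1+e_3/J_3$. Its drag torque is $D_j(\chi n+e_3)$, where

$$
D_j=\varepsilon k_aA_j^2,\qquad k_a=|\omega|K_3/J_3 .
$$

**The thrusts.** Let $\tilde d_j(s)=d(t_j+s\Delta_j)-\frac12$, with $\tilde d_{-1}=0$. Put $\mu_j=\chi D_j+(G-D_j)\tan\theta$. In period $j$, apply

$$
T_2=\tfrac12-\tilde d_{j-1}(s),\qquad
T_{1,3}=\frac{F-1+\alpha_j(s)}2\pm\frac{2\mu_jn_1(s)+\beta_j(s)}{2\ell}. \tag{12}
$$

Given vectors $U_j,U_j'\in\mathbb R^3$, the corrections $\alpha_j,\beta_j$ are chosen so that

$$
\langle\alpha_jQ_je_3\rangle=U_j,\qquad
\langle\kappa\alpha_jB(Q_j)e_3+\beta_jQ_je_1\rangle=U_j', \tag{13}
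$$

$$
\|\alpha_j\|_\infty+\|\beta_j\|_\infty\le C(|U_j|+|U_j'|). \tag{14}
$$

To see that this is possible, note first that the circle $Q_j(s)e_3$ spans $\mathbb R^3$. So does the curve $Q_j(s)e_1$. Indeed, a vector orthogonal to it on $[0,1]$ is orthogonal to it for all real $s$, by analyticity. Replacing $s$ by $s+1/N$ turns $e_1$ through $\pi P/N$, which is not a multiple of $\pi$. The vector is therefore also orthogonal to $Q_j(s)e_2$. It is then parallel to $Q_j(s)e_3$ for all $s$, and hence zero.

The Gram matrices of both curves are thus invertible, uniformly in $Q_j(0)$ by compactness. Take $\alpha_j$ linear in $Q_je_3$ and $\beta_j$ linear in $Q_je_1$, and solve the two equations in (13) in turn.

If $D_j\le2G$, then $|\mu_j|\le(2\chi+\tan\theta)G$. By (9) and (14), the thrusts (12) then lie in $[0,1]$ whenever $|U_j|+|U_j'|$ is below a fixed positive constant.

**Error variables.** The attacker's impulses in period $j$, divided by $\Delta_j$, are nominally

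$$
I^v_j=\langle\tilde d_jQ_je_3\rangle,\qquad I^E_j=\langle\tilde d_jB(Q_j)b_4\rangle,\qquad I^A_j=-\kappa\langle\tilde d_j\rangle .
$$

They are bounded, are known at time $t_{j+1}$, and are set to zero for $j=-1$. We subtract the impulses that rotor 2 is about to cancel:

$$
X_j=\frac{e_x(t_j)}{\Delta_j^2},\quad
V_j=\frac{\dot e_x(t_j)}{\Delta_j}-I^v_{j-1},\quad
Y_j=\frac{E(t_j)}{\Delta_j}-I^E_{j-1},\quad
S_j=\frac{A_j^2}{2c_0}-I^A_{j-1}.
$$

Let $a_j$ be the mean of $\ddot x_r$ over period $j$.

**Lemma 7.** *Let $A_{\min}$ be sufficiently large and $|\ddot x_r|\le1$. Suppose that, for all $i\le j$, the thrusts are admissible, $A_i\ge A_{\min}$, $D_i\le2G$ and $|Y_i|\le1$. Then $A_{j+1}>0$ and*

$$
\begin{aligned}
X_{j+1}&=X_j+V_j+O\big(1+\Delta_j^2(|X_j|+|V_j|)\big),\\
V_{j+1}&=V_j+U_j-a_j+O\big(\Delta_j^2(1+|V_j|)\big),\\
Y_{j+1}&=Y_j+U_j'+O(\Delta_j^2),\\
S_{j+1}&=S_j+G-D_j+\kappa\langle\alpha_j\rangle+O(\Delta_j^2).
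\end{aligned} \tag{15}
$$

*The implied constants depend only on $J,K,\ell,\kappa,W,\theta,N,P$.*

*Proof.* Write $\Delta=\Delta_j$. The hypotheses give $E(t_j)=O(\Delta)$, and hence $|\Omega(t_j)|=O(A_j)$. By (2), $|\Omega|=O(A_j)$ throughout the period. The drag is therefore $O(D_j)=O(1)$, and (6) gives

$$
A=A_j+O(\Delta),\qquad L=\frac{A_je_3}{\cos\theta}+O(\Delta). \tag{16}
$$

In particular, $A_{j+1}>0$ and $\Delta_{j+1}/\Delta=1+O(\Delta^2)$.

Since $A=L\cdot q$, we have $q(t_j)\cdot e_3=\cos\theta+O(\Delta^2)$. Thus $R(t_j)=Q_j(0)+O(\Delta^2)$. By (6), (10) and (16),

$$
dR/ds=2\pi N\hat e_3R-\pi PR\hat e_3+O(\Delta^2).
$$

Consequently,

$$
R=Q_j+O(\Delta^2),\qquad \Omega=A_j\omega+O(\Delta),\qquad \tau_d=D_j(\chi n+e_3)+O(\Delta^2). \tag{17}
$$

The last estimate uses $\varepsilon A_j\Delta=O(D_j\Delta^2)$.

For $j\ge1$, apply (17) to the preceding period and use (11). This gives $Q_j(s)=Q_{j-1}(s)H+O(\Delta^2)$. Since $He_3=e_3$ and $B(QH)b_2=B(Q)b_4$, we obtain

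$$
\langle\tilde d_{j-1}Q_je_3\rangle=I^v_{j-1}+O(\Delta^2),\qquad
\langle\tilde d_{j-1}B(Q_j)b_2\rangle=I^E_{j-1}+O(\Delta^2). \tag{18}
$$

For $j=0$ these identities are trivial.

Let $n^*=2n_1e_1-n=(n_1,-n_2,0)$. From (12) and (17),

$$
\begin{aligned}
f&=F+\alpha_j+\tilde d_j-\tilde d_{j-1},\\
M-\tau_d&=(G-D_j)(e_3+n\tan\theta)+\mu_jn^*+\kappa\alpha_je_3+\beta_je_1+\tilde d_jb_4-\tilde d_{j-1}b_2+O(\Delta^2).
\end{aligned}
$$

The nominal terms satisfy

$$
\langle FQ_je_3\rangle=We_3,\qquad B(Q_j)(e_3+n\tan\theta)=0,\qquad\langle B(Q_j)n^*\rangle=0 .
$$

The second identity holds because $e_3+n\tan\theta=Q_j^Te_3/\cos\theta$. For the third, observe that

$$
B(Q_j)n^*=e^{2\pi Ns\hat e_3}Q_j(0)\,e^{-2\pi Ps\hat e_3}n^*(0).
$$

Its Fourier indices lie in $\pm P+\{0,\pm N\}$. They are odd, and hence nonzero.

Integrating over the period, and using (13) and (18), we find

$$
\begin{aligned}
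\dot e_x(t_{j+1})-\dot e_x(t_j)&=\Delta\,[\,U_j-a_j+I^v_j-I^v_{j-1}+O(\Delta^2)\,],\\
E(t_{j+1})-E(t_j)&=\Delta\,[\,U'_j+I^E_j-I^E_{j-1}+O(\Delta^2)\,],\\
A_{j+1}-A_j&=\Delta\,[\,G-D_j+\kappa\langle\alpha_j\rangle+I^A_j-I^A_{j-1}+O(\Delta^2)\,].
\end{aligned}
$$

Also $e_x(t_{j+1})=e_x(t_j)+\Delta\dot e_x(t_j)+O(\Delta^2)$. Substitution into the error variables gives (15), since $A_j\Delta=c_0$ and $\Delta_{j+1}/\Delta=1+O(\Delta^2)$. ∎

We close the loop with a gain $\sigma\in(0,\frac12]$:

$$
U_j=a_j-2\sigma(\sigma X_j+V_j),\qquad U_j'=-\sigma Y_j . \tag{19}
$$

**Theorem 8.** *Let $J_3>J_1$ and $0<W<3$. There are positive constants $\varepsilon_0,\bar a,C$, depending only on $J,K,\ell,\kappa,W$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $|\ddot x_d|\le \bar a$, there is a controller such that, for every initial state and every attack,*

$$
\limsup_{t\to\infty}|x-x_d|\le C\varepsilon,\qquad
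\limsup_{t\to\infty}|\dot x-\dot x_d|\le C\sqrt\varepsilon .
$$

*Proof.* Put $Z_j=\sigma X_j+\mathrm i(\sigma X_j+V_j)\in\mathbb C^3$. Whenever Lemma 7 applies, (15) and (19) give

$$
|Z_{j+1}-(1-\sigma-\mathrm i\sigma)Z_j|\le C_1\sigma+C_1\Delta_j^2(1+|Z_j|),
$$

$$
|Y_{j+1}|\le(1-\sigma)|Y_j|+C_1\Delta_j^2 .
$$

The constant $C_1$ is independent of $\sigma$, $\varepsilon$ and $A_{\min}$. We take it to cover the remainder in the last line of (15) as well. Note that $|1-\sigma-\mathrm i\sigma|\le1-\sigma/2$.

*Choice of constants.* The constants are fixed in the following order.

1. Choose $\sigma$ and $\bar a\le\frac12$ small. The bounds $|U_j|\le2\bar a+8C_1\sigma$, $|U_j'|\le\sigma$ and $D_j\le2G$ should imply admissible thrusts and $\kappa\|\alpha_j\|_\infty\le G/8$.
2. Choose $A_{\min}$ large enough for Lemma 7, with $A_{\min}^2\ge c_0\kappa$. Require also that $\bar\Delta=c_0/A_{\min}$ satisfy $(1+4C_1)\bar\Delta^2\le\sigma$ and $C_1\bar\Delta^2\le G/8$.
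3. Let $\zeta_*=3A_{\min}(e_3/\cos\theta,\,1)\in\mathcal D$. Choose $r$ so that $|\zeta-\zeta_*|\le r$ implies $2A_{\min}\le A\le4A_{\min}$ and $|E|\le c_0/A$.
4. Put $\varepsilon'=2c_0k_a\varepsilon$. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, Lemma 6 applies and

$$
\varepsilon'\le1,\qquad\varepsilon'\kappa\le G/2,\qquad 8\varepsilon'A_{\min}^2/c_0\le G/2 .
$$

*The controller.* Apply Lemma 6, and call its final time $t_0$. Start an approach trajectory with margin $\bar a$ at $t_0$, and use (12), (13) and (19) from then on. Initially $Z_0=0$, $|Y_0|\le1$ and $\varepsilon'S_0\le G/2$.

*Invariance.* We show by induction that

$$
A_j>0,\qquad |Z_j|\le4C_1,\qquad|Y_j|\le1,\qquad S_0\le S_j\le\frac{3G}{2\varepsilon'} . \tag{20}
$$

Assume (20) up to index $j$. Since $|I^A_{j-1}|\le\kappa/2$,

$$
A_j^2\ge A_0^2-c_0\kappa\ge A_{\min}^2,\qquad D_j=\varepsilon'(S_j+I^A_{j-1})\le2G .
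$$

By choice 1 the thrusts are admissible, so Lemma 7 applies. By choice 2, $|Y_{j+1}|\le1$ and

$$
|Z_{j+1}|\le(1-\sigma/2)\,4C_1+2C_1\sigma=4C_1 .
$$

The last line of (15) becomes

$$
S_{j+1}=(1-\varepsilon')S_j+g_j,\qquad G/2\le g_j\le3G/2 . \tag{21}
$$

This preserves the bounds on $S_j$, and the induction is complete. The bound $D_j\le2G$ also bounds $\Delta_j$ from below, so $t_j\to\infty$.

*Tracking error.* By (21), $\liminf\varepsilon'S_j\ge G/2$. Hence $\liminf D_j\ge G/4$, and

$$
\limsup\Delta_j^2=\limsup\frac{c_0^2k_a\varepsilon}{D_j}\le\frac{4c_0^2k_a}{G}\,\varepsilon .
$$

By (20), $X_j$ and $V_j$ are bounded independently of $\varepsilon$. Since $\ddot e_x$ is bounded, $|e_x|\le C\Delta_j^2$ and $|\dot e_x|\le C\Delta_j$ throughout period $j$. Finally, $x_r=x_d$ after a finite time. ∎

**Remark 2:** The attack $d\equiv0$ is the positive-thrust problem simulated in [1]. Under the hypotheses of Theorem 8, no initial spin is needed for it.

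**Remark 3:** Neither theorem requires advance knowledge of which rotor is hijacked. The map $T\mapsto(f,M)$ is invertible, so the past motion reveals all four thrusts. Command $T_4=0$ and run the controller. If another rotor is seen to disobey, relabel the rotors and restart. This is legitimate because the results are global, and because the model is invariant under the reflections that exchange adjacent rotors.

## IV. Limits of Fault Tolerance

**Theorem 9.** *Consider (1) with any $\varepsilon>0$.*

*(a) If $W\ge3$ and $d\equiv0$, every position trajectory is unbounded.*

*(b) Suppose that any two rotors are hijacked, and let a controller operate the other two. For every $W$, there are initial states arbitrarily close to level rest, and attacks, for which the position is unbounded.*

*(c) If $0<W<1$ and $d\equiv1$, every trajectory satisfies $\limsup|x-x_d|\ge c\varepsilon$ for every constant $x_d$, with $c>0$ independent of $\varepsilon$. For these weights, the order of the position error in Theorem 8 is therefore optimal.*

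*Proof.* (a) We have $\ddot x_3\le3-W$, which settles the case $W>3$. Let $W=3$ and suppose that $x$ is bounded. Then $\dot x_3$ is nonincreasing and nonnegative, so $\int_0^\infty(3-fq_3)\,dt<\infty$.

The integrand dominates both $1-T_2$ and $\min(1,1-q_3)$. Since $\dot q$ and $\ddot q$ are bounded, Barbalat's lemma gives $q\to e_3$ and then $\dot q\to0$. Thus $\Omega_1,\Omega_2\to0$. Integrating the equation for $\Omega_2$ now gives $\int_t^{t+1}T_2\to0$. This contradicts the integrability of $1-T_2$.

(b) Split the rotors into two adjacent pairs, each containing exactly one hijacked rotor. Let each hijacked rotor produce the same thrust as its partner. This defines an attack by induction over the decision times.

Now $b_1+b_2=-(b_3+b_4)=(\ell,\ell,0)$ and $b_2+b_3=-(b_4+b_1)=(-\ell,\ell,0)$. So $M$ is always parallel to a fixed unit vector $b\perp e_3$, which is an eigenvector of $J$ and $K$. Starting from $R=I$ and $\Omega=0$, the body rotates only about $b$. Hence $b\cdot\ddot x=0$, and any initial velocity with $b\cdot\dot x\ne0$ gives unbounded motion.

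(c) By (2), eventually $|\Omega|\le C\varepsilon^{-1/2}$. Take $\tau=c\sqrt\varepsilon$ with $c$ small. For large $t$ and $|t'-t|\le\tau$, we then have $q(t)\cdot q(t')\ge(1+W)/2$. Since $f\ge1$, it follows that $q(t)\cdot\ddot x(t')\ge(1-W)/2$. Therefore

$$
|x(t+\tau)-2x(t)+x(t-\tau)|\ge\tau^2(1-W)/2 .
$$

One of these three positions is at distance at least $\tau^2(1-W)/8$ from $x_d$. ∎

**Practical Considerations:** The theorems establish what is possible in the model (1). The controllers have not been simulated or flown, and $\rho$, $\varepsilon_0$ and $\bar a$ have not been estimated numerically. Recovery may involve a large loss of height, and no ground constraint is imposed. The replay controller spins at a rate of order $\varepsilon^{-1/2}$ and modulates thrust within each revolution. Motor lag, measurement noise, rotor gyroscopic moments and unequal roll and pitch inertias are not covered by the proofs.

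## V. Concluding Remarks

A symmetric quadrotor with ideal thrust actuation need not disable a faulty rotor in order to keep its position bounded. For any positive drag, it suffices that two rotors can lift more than its weight. When the yaw inertia is the largest, the tolerable weight approaches the full thrust of three rotors as the drag vanishes. At each fixed weight below this limit, the error for references of small acceleration is at most proportional to the drag coefficient. The limit cannot be raised, and a second hijacked rotor cannot be tolerated. The exact weight limit at a fixed drag, which lies between $2\bar T$ and $3\bar T$, remains open.
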